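\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rind}{\mathcal{R}_{\mathrm{ind}}}
\DeclareMathOperator{\supp}{supp}

\title{\bf Matchings Under Many Biased Evaluations:\\
A Tight Law for the Representation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Vishnoi computed the representation ratio $\cR$ of a stable matching in which two
institutions weight two attributes differently and one group's attributes are discounted by a factor
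$\beta$. We ask what happens when there are many institutions, each drawing its own weights on $d$
attributes from a distribution $\mu$. We give a variational formula that determines $1-\cR$, up to
a factor depending only on $d$, for every $\mu$, every $\beta$ and every total capacity $C\le1$.
The formula reveals a gap. A small bias $1-\beta$ is amplified either by a factor of order $1/C$ or
by at most $O(1/\sqrt C)$, and the first case occurs exactly when $\E[1/(1-w_j)]=\infty$ for some
attribute weight $w_j$. For uniformly random weights, the number of attributes decides the outcome.
With two attributes and a small enough bias, $\cR$ is exactly that of the least fair market, in
which each institution looks at a single attribute. With three or more, the loss is within a
constant factor of the smallest that any market can achieve.
\end{abstract}

\section{Introduction}

Colleges and employers often see the same few facts about a candidate and disagree on how to weigh
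them. If those facts understate the ability of one group, the resulting shortfall in representation
depends on the whole market, because each institution chooses from what its more prestigious
competitors leave behind.

Kumar and Vishnoi \cite{KV} analyze this effect for two institutions and two attributes. The first
institution uses one attribute, and the second uses the weights $(\gamma,1-\gamma)$. In their main
regime, the representation ratio is a four-piece function of $\gamma$. It is lowest on an initial
interval, where it equals its value for independent evaluations. Their method classifies the ways
in which a line can cross a rectangle. With many institutions, the pool of remaining candidates is
cut by many hyperplanes, each placed according to all the earlier ones, and such a classification is
impractical. This leads to our question:
\emph{When many institutions each choose their own weights, which features of the distribution of
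weights determine how much the market amplifies a bias?}

\smallskip\noindent{\bf Our contributions.}
We keep the uniform attributes, multiplicative bias and common candidate preferences of \cite{KV}.
We allow $d\ge2$ attributes and let the number of institutions grow, with weights drawn
independently from an arbitrary distribution $\mu$. Write $\eps=1-\beta$ for the bias and $C$ for
the total capacity.
\begin{enumerate}
\item \textbf{A tight law.} We determine $1-\cR$ up to a factor depending only on $d$
(Theorem~\ref{thm:main}). The formula is a static minimization and does not require computing any
cutoff. For two attributes it reduces to one scalar fixed-point equation per attribute
(Corollary~\ref{cor:two}).
\item \textbf{Exact collapse to the worst case.} Under an explicit moment condition, $\cR$ equals
the independent-evaluation value exactly (Theorem~\ref{thm:exact}). This can happen even though
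every institution gives positive weight to every attribute.
\item \textbf{A gap and a phase transition.} As $\eps\to0$, the loss is either of order $\eps/C$ or
$O(\eps/\sqrt C)$ (Corollary~\ref{cor:gap}). For symmetric Dirichlet$(\alpha)$ weights, the market
passes from the worst possible order $\eps/C$ to the best possible order $\eps/C^{1/d}$ as
$\alpha(d-1)$ crosses $1$ (Corollary~\ref{cor:dir}).
\end{enumerate}

\section{Related work}

The multiplicative model of bias is due to Kleinberg and Raghavan \cite{KR}. Celis, Kumar, Vishnoi
and Xu \cite{CKVX} and Faenza, Gupta, Vuorinen and Zhang \cite{FGVZ} study it with many
institutions that share one score. The closest work is \cite{KV}, which allows two different scores.
Castera, Loiseau and Pradelski \cite{CLP} and Peng and Garg \cite{PG} study correlated rankings
among many institutions, modeled by copulas or by noise. To our knowledge, no earlier work
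determines the order of the representation loss for many institutions with heterogeneous weights.

We use a continuum of candidates, as in Azevedo and Leshno \cite{AL}. Our limit market is described
by measures, and existence follows from a standard compactness argument; see Greinecker and Kah
\cite{GK} and Echenique, Root and Sandomirskiy \cite{ERS}.

The intuition comes from geometric flows. Repeatedly removing small caps from a convex body
resembles Firey's model of a wearing stone, the Gauss curvature flow \cite{Firey}, for which Ishii
and Mikami \cite{IM} give a random discrete approximation. Hamilton \cite{Ham} showed that flat sides
of a surface persist under this flow, whereas straight segments of a plane curve disappear at once.
This parallels our distinction between two and three attributes. For $d=2$, the moment condition in
Corollary~\ref{cor:gap} corresponds to the classical criterion for finite speed of propagation in
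nonlinear diffusion \cite{Pel}. We use none of these results. We do borrow two techniques: $L^1$
comparison in the style of Kru\v zkov \cite{Kru}, and the scaling argument of B\'enilan and Crandall
\cite{BC}. The new ingredient is a pair of matching estimates (Lemmas~\ref{lem:fast}
and~\ref{lem:slow}) that hold in every dimension and need no regularity of $\mu$.

\section{Model}\label{sec:model}

There is an advantaged group $G_1$ and a disadvantaged group $G_2$, each of mass $1$. In both groups
the attribute vector $v$ is uniform on $\Omega=[0,1]^d$, where $d\ge2$. Institutions observe
$\hat v=v$ for $G_1$ and $\hat v=\beta v$ for $G_2$, where $\beta=1-\eps\in(0,1)$.

\smallskip\noindent{\bf Evaluations.}
Let $\Delta=\{w\in\mathbb R^d_{\ge0}:\sum_jw_j=1\}$. An institution with weights $w\in\Delta$ ranks
candidates by $w\cdot\hat v$. We work with the \emph{shortfall} $y=\one-\hat v$, so the institution
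prefers smaller values of $w\cdot y$. Shortfalls are distributed according to $\lambda=f\,dy$, where
\[
f=\one_{\Omega}+\beta^{-d}\,\one_{[\eps,1]^d}\ \le\ \rho:=1+\beta^{-d}.
\]

\noindent{\bf Stable matching.}
There are $m$ institutions, each of capacity $C/m$, where $0<C\le1$. Their weights
$w^1,w^2,\dots$ are i.i.d.\ with law $\mu$, and $\E$ denotes expectation over $w\sim\mu$. All
candidates prefer institutions with smaller index. In the stable matching, the institutions choose
in order, each taking the best remaining candidates. The set $\cA_m\subseteq\Omega$ of admitted
shortfalls is down-closed, and its complement in $\Omega$ is convex. The market of \cite{KV} has
$d=m=2$, $C=2c$ and the fixed weights $(1,0)$ and $(\gamma,1-\gamma)$.

\smallskip\noindent{\bf Scaling limit.}
As $m\to\infty$, a seat is a pair $(t,w)$ consisting of a rank and a weight vector. Seats are
distributed according to $\pi=dt\otimes\mu$ on $[0,C]\times\Delta$. A \emph{matching} is a measure
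$M$ on triples $(y,t,w)$ whose $(t,w)$-marginal is $\pi$ and whose $y$-marginal $M_y$ is at most
$\lambda$. The unmatched candidates form the measure $U=\lambda-M_y$. The matching is \emph{stable}
if, for every $(y,t,w)\in\supp M$,
\begin{equation}\label{eq:stable}
w\cdot y\le w\cdot y'\quad\text{whenever } y'\in\supp U,\ \text{or }(y',t',w')\in\supp M
\text{ with }t'>t.
\end{equation}

\noindent{\bf Metrics.}
Let $|\cdot|$ denote Lebesgue measure. An admitted set $\cA$ selects the fractions $a_1=|\cA|$ of
$G_1$ and $a_2=\beta^{-d}|\cA\cap[\eps,1]^d|$ of $G_2$, and $a_1+a_2=C$. The \emph{representation
ratio} is $\cR=a_2/a_1$, and we call $1-\cR$ the \emph{loss}. We write $A\asymp B$ if $A/B$ lies
between two positive constants, which depend only on $d$ unless stated otherwise.

\section{Main results}

{\bf Step 1: Passing to many institutions.}
We first record that the limit is well defined.

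\begin{proposition}[\bf Limit market]\label{prop:limit}
The limit market has a stable matching, and all its stable matchings admit the same down-closed set
$\cA$, up to a null set. Almost surely $|\cA_m\triangle\cA|\to0$. Hence the ratio $\cR_m$ of the
finite market converges to the ratio $\cR=\cR(\beta,C,\mu)$ of $\cA$.
\end{proposition}

\noindent{\bf Step 2: Locating the loss.}
A candidate with $y_j<\eps$ shows a level of attribute $j$ that no member of $G_2$ can show. The
seats taken by such candidates determine $\cR$. Put
\[
S_j=|\cA\cap\{y_j<\eps\}|,\qquad S=|\cA\setminus[\eps,1]^d|,\qquad
\Rind=\frac{\beta^d-1+C}{1-\beta^d+C\beta^d},
\]
so that $\max_jS_j\le S\le\sum_jS_j$. For $d=2$, the value $\Rind$ is the ratio found in \cite{KV}
for independent evaluations.

\begin{lemma}[\bf Bounds for every market]\label{lem:basic}
For every down-closed admitted set of mass $C\le1$:
\begin{itemize}
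\item[(i)] $\cR=(C-S)/(S+C\beta^d)$. Thus $\cR\ge\Rind$, with equality if $S=1-\beta^d$.
\item[(ii)] $S/C-d\eps\le1-\cR\le2S/C\le2d\eps/C$.
\item[(iii)] $1-\cR\ge\min\{1,\ \eps C^{-1/d}/(2d)\}\ge\eps/(2d)$.
\end{itemize}
\end{lemma}

For small $\eps$, the loss of every market therefore lies between the orders $\eps/C^{1/d}$ and
$\eps/C$. Our task is to locate each $\mu$ in this range.

\smallskip\noindent{\bf Step 3: A formula for the loss.}
Let $w_{-j}$ be $w$ with its $j$th coordinate deleted. For a Borel set $D\subseteq[0,1]^{d-1}$,
define
\[
h_D(p)=\inf\{p\cdot z:\ z\in[0,1]^{d-1}\setminus D\},\qquad
u_{j,D}(w)=\frac{\eps w_j}{\eps w_j+h_D(w_{-j})}.
\]
Here $\inf\emptyset=\infty$, and $u_{j,D}(w)=0$ if $w_j=0$.

\begin{theorem}[\bf Representation ratio]\label{thm:main}
For every probability measure $\mu$ on $\Delta$, every $\beta\in(0,1)$ and every $C\in(0,1]$,
\[
1-\cR\ \asymp\ \sum_{j=1}^dX_j,\qquad\text{where}\quad
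X_j=\inf_D\Big\{\frac{\eps}{C}\,|D|+\E\,u_{j,D}(w)\Big\}.
\]
\end{theorem}

One can think of $D$ as the set of profiles on the other attributes with which a score of $\beta$ on
attribute $j$ suffices for admission. The first term is the share of seats taken by those profiles.
The second counts the institutions for which an advantage of $\eps$ on attribute $j$ is comparable
to the shortfall of their best profile outside $D$. The theorem says that the market, although it
clears sequentially, attains the best trade-off between the two terms up to a constant factor.

\smallskip\noindent{\bf Step 4: Solving the two-attribute case.}

\begin{corollary}[\bf Two attributes]\label{cor:two}
Let $d=2$, and let $x_j$ be the unique solution in $[0,1]$ of
\[
x=\E\Big[\frac{\eps^2w_j}{\eps^2w_j+xC(1-w_j)}\Big],
\]
with the integrand equal to $0$ when $w_j=0$. Then $1-\cR\asymp\sum_{j=1}^2\min\{x_j,\eps/C\}$. In
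particular, if $w=(\gamma,1-\gamma)$ with $\gamma$ uniform on $[0,1]$, then
\[
1-\cR\asymp\min\Big\{1,\ \frac{\eps}{C},\ \eps\sqrt{\frac{\log(e+C/\eps^2)}{C}}\Big\}.
\]
\end{corollary}

\noindent{\bf Step 5: Identifying an exact regime.}

\begin{theorem}[\bf Collapse to independent evaluations]\label{thm:exact}
Suppose that
\begin{equation}\label{eq:collapse}
C\,\E\Big[\frac{w_j}{1-\beta w_j}\Big]>1+\beta^{-d}.
\end{equation}
Then every candidate with $y_j\le\eps$ is admitted, whatever her other attributes. If
\eqref{eq:collapse} holds for every $j$, then $\cR=\Rind$, and almost surely $\cR_m=\Rind$ for all
large $m$.
\end{theorem}

\section{Analysis and intervention}\label{sec:analysis}

{\bf A gap in the amplification of bias.}
Let $J_j=\E[w_j/(1-w_j)]\in[0,\infty]$ and $J=\sum_jJ_j$. This quantity is large when many
institutions put nearly all their weight on one attribute.

\begin{corollary}[\bf Dichotomy]\label{cor:gap}
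\leavevmode
\begin{itemize}
\item[(i)] If $J<\infty$, then $1-\cR\le K_d\,\eps\sqrt{J/C}$ for all $\beta$ and $C$, where $K_d$
depends only on $d$.
\item[(ii)] If $J=\infty$, then for each $C$ we have $1-\cR\asymp\eps/C$ for all $\beta$ close
enough to $1$. If every $J_j$ is infinite, then $\cR=\Rind$ for all $\beta$ close enough to $1$.
\end{itemize}
\end{corollary}

For instance, no distribution of weights amplifies a vanishing bias by a factor of order $C^{-3/4}$.

\smallskip\noindent{\bf The number of attributes.}

\begin{corollary}[\bf Phase transition]\label{cor:dir}
Suppose that for some $a>1/(d-1)$ we have $\E\prod_{i\ne j}w_i^{-a}<\infty$ for all $j$. Then
\begin{equation}\label{eq:best}
1-\cR\asymp\min\{1,\ \eps C^{-1/d}\},
\end{equation}
with constants depending on $d$ and $\mu$. In particular, let $\mu$ be
Dirichlet$(\alpha,\dots,\alpha)$. If $\alpha(d-1)>1$, then \eqref{eq:best} holds. If
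$\alpha(d-1)\le1$, then for each $C$ we have $\cR=\Rind$ for all $\beta$ close enough to $1$.
\end{corollary}

\noindent{\bf Example (Uniform weights).}
The uniform distribution on $\Delta$ has $\alpha=1$. For $d\ge3$, it matches the universal lower
bound of Lemma~\ref{lem:basic}(iii) up to a constant. For $d=2$, condition \eqref{eq:collapse}
reads $C(\log(1/\eps)-\beta)>1+\beta^2$. It holds whenever $\eps\le e^{-1-2/C}$, and for $C=1$ it
holds whenever $\beta\ge0.95$. In this range, the diverse market treats $G_2$ exactly as badly as
two institutions with independent evaluations. The range is exponentially thin in $1/C$, and
Corollary~\ref{cor:two} gives the loss outside it.

\smallskip\noindent{\bf Intervening on weights.}
A designer need not align the institutions to escape the worst case. If no institution puts more
than $1-\eta$ on one attribute, then $J\le1/\eta$, and the loss is $O(\eps/\sqrt{\eta C})$ however
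much the institutions otherwise disagree. If every weight is at least $\eta$, the loss has the
optimal order \eqref{eq:best}.

\begin{table}[h]\centering\small
\begin{tabular}{lll}\toprule
Weights & Loss as $\eps\to0$ & Location\\\midrule
Any & between the orders $\eps/C^{1/d}$ and $\eps/C$ & Lemma~\ref{lem:basic}\\
$J=\infty$ & order $\eps/C$ & Corollary~\ref{cor:gap}\\
$J<\infty$ & $O(\eps\sqrt{J/C})$ & Corollary~\ref{cor:gap}\\
Dirichlet, $\alpha(d-1)\le1$ & exactly $1-\Rind$ & Corollary~\ref{cor:dir}\\
Dirichlet, $\alpha(d-1)>1$ & order $\eps/C^{1/d}$ & Corollary~\ref{cor:dir}\\\bottomrule
\end{tabular}
\caption{Amplification of a small bias.}
\end{table}

\section{Monotonicity of cutoffs with respect to the population}\label{sec:mono}

In this section, a \emph{population} is any bounded Borel density $f$ that is at least $1$ on a cube
$\Omega=[0,L]^d$ and vanishes outside it. We put $\lambda=f\,dy$ and assume $C<\lambda(\Omega)$.
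Stable matchings for $\pi=dt\otimes\mu$ exist by Appendix~\ref{app}.

Fix a stable matching $M$. Let $\lambda_t$ be the measure of candidates who are unmatched or hold a
seat of rank greater than $t$. Define the cutoffs, the pool, and the rank of admission by
\begin{gather*}
g(t,w)=\min_{y\in\supp\lambda_t}w\cdot y,\qquad
P(t)=\{y\in\mathbb R^d:\ w\cdot y\ge g(t,w)\ \text{for all }w\in\Delta\},\\
T(y)=\inf\{t:\ y\notin P(t)\}\in[0,\infty].
\end{gather*}
The function $g$ is nondecreasing in $t$, and $g(0,\cdot)=0$. The set $P(t)$ is closed, convex and
up-closed, so $T$ is nondecreasing in each coordinate.

\begin{lemma}[\bf Cutoff structure]\label{lem:structure}
\leavevmode
\begin{itemize}
\item[(i)] $\lambda_t$ is the restriction of $\lambda$ to $P(t)$.
\item[(ii)] $g$ is continuous, and for $t>0$ we have $y\notin P(t)$ if and only if $T(y)<t$.
\item[(iii)] For $M$-almost every $(y,t,w)$, we have $w\cdot y\le g(t,w)$ and $T(y)=t$.
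\end{itemize}
\end{lemma}

\begin{proof}
The inequality in (iii) is a restatement of \eqref{eq:stable}. So a candidate with a seat $(s,w)$,
$s\le t$, satisfies $w\cdot y\le g(t,w)$ and is not in the interior of $P(t)$. The boundary of a
convex set is null, and $\lambda_t$ is supported in $P(t)$. This proves (i).

By (i), the nested convex bodies $K_t=P(t)\cap\Omega=\supp\lambda_t$ have mass $\lambda(\Omega)-t$.
Two nested convex bodies in $\Omega$ with equal positive mass coincide. Hence $K_t$ equals both
$\bigcap_{s<t}K_s$ and the closure of $\bigcup_{s>t}K_s$, with only the relevant identity at an
endpoint. So $K_t$ is continuous in the Hausdorff metric, and $g$ is continuous. If $y\notin P(t)$
and $t>0$, continuity gives $y\notin P(s)$ for some $s<t$. The converse is immediate, which proves
(ii).

Finally, (i) shows that for $M$-almost every $(y,t,w)$ and all rational $q\in[0,C]$, we have
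$y\in P(q)$ exactly when $t>q$. Hence $T(y)=t$.
\end{proof}

The next lemma says that a larger population faces stricter cutoffs.

\begin{lemma}[\bf Comparison]\label{lem:comp}
Let $f\ge f'$ be populations with stable matchings $M$ and $M'$ for the same $\pi$. Then $g\le g'$.
\end{lemma}

\begin{proof}
Fix $t,r>0$ and put $T_r(y)=T(y+r\one)$. Then
\begin{equation}\label{eq:split}
\lambda'\{T_r<t\le T'\}=\lambda'\{T_r<t,\ T_r<T'\}-\lambda'\{T'<t,\ T_r<T'\}.
\end{equation}
In the first term on the right, substitute $z=y+r\one$ and use $f'\le f$. With
$\omega(r)=\|f'(\cdot-r\one)-f'\|_{L^1}$, that term is at most
\[
\omega(r)+M\{(z,s,w):\ s\le t,\ s<T'(z-r\one)\}.
\]
If $s<T'(z-r\one)$, then $z-r\one\in P'(s)$, so $g'(s,w)\le w\cdot z-r\le g(s,w)-r$. The first term
is therefore at most $\omega(r)+\pi\{s\le t,\ g-g'\ge r\}$.

The second term equals $M'\{(y,s,w):\ s\le t,\ T_r(y)<s\}$. If $s>0$ and $g(s,w)-g'(s,w)>r$, then
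$w\cdot(y+r\one)\le g'(s,w)+r<g(s,w)$, and so $T_r(y)<s$. The second term is therefore at least
$\pi\{s\le t,\ g-g'>r\}$.

Thus \eqref{eq:split} is at most $\omega(r)+\pi\{g-g'=r\}$. The last quantity vanishes for all but
countably many $r$, and $\omega(r)\to0$. As $r\downarrow0$, the set $\{T_r<t\le T'\}$ increases to
$P'(t)\setminus P(t)$, which is therefore $\lambda'$-null. Since $P(t)$ is closed, it contains
$\supp\lambda'_t$. This gives $g(t,\cdot)\le g'(t,\cdot)$.
\end{proof}

Taking $f=f'$ shows that $g$ is unique. Discarding the seats above a given rank preserves stability,
so $g$ does not depend on $C$. We therefore regard $g(t,\cdot)$ as defined for all
$t<\lambda(\Omega)$, and define $T$ accordingly. The admitted set is $\cA=\Omega\setminus P(C)$.

From now on $\Omega=[0,1]^d$. A superscript $\circ$ refers to the \emph{one-group market}
$f^\circ=\one_\Omega$, and $\cA^\circ(t)=\Omega\setminus P^\circ(t)$. Objects without a superscript
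refer to the two-group market of Section~\ref{sec:model}.

\begin{lemma}[\bf Scaling]\label{lem:scale}
If $C<1$, then $\cA\subseteq\cA^\circ(C)$. If $k\ge1$ and $k^dt<1$, then
$g^\circ(k^dt,w)\ge k\,g^\circ(t,w)$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:comp} for $f\ge f^\circ$. For the second, push $M^\circ$ forward
by $(y,s,w)\mapsto(ky,k^ds,w)$ and multiply its mass by $k^d$. The result is a stable matching for
the population $\one_{k\Omega}$ and the seats $dt\otimes\mu$. Its cutoff at rank $k^dt$ is
$kg^\circ(t,w)$. Now apply Lemma~\ref{lem:comp} to $\one_{k\Omega}\ge\one_\Omega$.
\end{proof}

\section{Proofs of results for the representation ratio}

\subsection{Proof of Lemma~\ref{lem:basic}}

Solving $a_1+a_2=C$ and $a_1-\beta^da_2=S$ gives the formula in (i). It is decreasing in $S$, and
$S\le1-\beta^d\le d\eps$.

A member of $G_2$ with true shortfall $y$ is observed at $\eps\one+\beta y\ge y$. Since $\cA$ is
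down-closed, $a_2\le C/2\le a_1\le C$. Now (ii) follows from $1-\cR=(S-(1-\beta^d)a_2)/a_1$.

For (iii), we may assume $a_2>0$. The set $\cA$ contains $(\cA\cap[\eps,1]^d)+[-\eps,0]^d$, so the
Brunn--Minkowski inequality gives $a_1^{1/d}\ge\beta a_2^{1/d}+\eps$. Hence
\[
1-\cR\ \ge\ 1-\cR^{1/d}\ \ge\ \frac{\eps(1-a_2^{1/d})}{a_1^{1/d}}
\ \ge\ \frac{\eps(1-2^{-1/d})}{C^{1/d}}\ \ge\ \frac{\eps}{2d\,C^{1/d}}.\qquad\qed
\]

\subsection{Two estimates along columns}

Fix $j$ and write $y=(z,y_j)$, where $z=y_{-j}$. The \emph{column} over $z$ is the segment obtained
by varying $y_j$. Both estimates integrate $\partial_jT$ along columns. The first bounds this
derivative from below.

\begin{lemma}[\bf Lower estimate]\label{lem:fast}
Let $D\subseteq[0,1]^{d-1}$ be Borel. Let $u:\Delta\to[0,1]$ be a Borel function that vanishes when
$w_j=0$ and satisfies $u(w)\,g(C,w)\le\eps w_j$. Then
\[
C\,\E u\ \le\ \rho\,\eps|D|+2\lambda\{y\in\cA:\ y_{-j}\notin D\}.
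\]
\end{lemma}

\begin{proof}
Monotone functions are differentiable almost everywhere. The $y$-marginal of $M$ is absolutely
continuous and its $(t,w)$-marginal is $dt\otimes\mu$. So both $\partial_jT(y)$ and
$\partial_tg(t,w)$ exist and are finite for $M$-almost every $(y,t,w)$.

Take such a triple with $w_j>0$ and $t>0$, for which Lemma~\ref{lem:structure}(iii) holds. For
$0<s<t$, put
\[
\delta=\frac{g(t,w)-g(s,w)}{w_j}+(t-s)^2.
\]
Then $w\cdot(y-\delta e_j)<g(s,w)$, so $T(y)-T(y-\delta e_j)\ge t-s$. Dividing by $\delta$ and
letting $s\uparrow t$ shows that $\partial_tg>0$ and $\partial_jT\ge w_j/\partial_tg$. We apply the
inequality $1/x\ge2k-k^2x$ with $k=Cu/(\eps w_j)$ and obtain
\begin{equation}\label{eq:tangent}
\partial_jT\ \ge\ \frac{2Cu}{\eps}-\frac{C^2u^2}{\eps^2w_j}\,\partial_tg.
\end{equation}
When $w_j=0$, we read the right side as $0$, and \eqref{eq:tangent} still holds.

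Let $M_D$ be the restriction of $M$ to $\{y_{-j}\in D\}$. On the admitted part of a column, $T$ is
nondecreasing with values in $[0,C]$. Hence $\int\partial_jT\,dM_D\le\rho C|D|$. Moreover,
$\int_0^C\partial_tg\,dt\le g(C,w)$ and $ug(C,w)\le\eps w_j$. So the subtracted term in
\eqref{eq:tangent} has $M$-integral at most $C^2\,\E u/\eps$. Integrating \eqref{eq:tangent} against
$M_D$ and multiplying by $\eps/C$ gives
\[
\rho\,\eps|D|\ \ge\ 2\int u\,dM_D-C\,\E u.
\]
Finally, $u\le1$ implies $\int u\,dM_D\ge C\,\E u-\lambda\{y\in\cA:y_{-j}\notin D\}$.
\end{proof}

The second estimate bounds the derivative from above, using scaling.

\begin{lemma}[\bf Upper estimate]\label{lem:slow}
Let $C\le1/3$ and $D^\circ=\{z:(z,\eps)\in\cA^\circ(C)\}$. For every Borel set $D$,
\[
|D^\circ\setminus D|\ \le\ 2C+\frac{3dC}{\eps}\,\E u_{j,D}.
\]
\end{lemma}

\begin{proof}
Let $y$ have positive coordinates, and suppose $t=T^\circ(y)\le2C$. Continuity of $g^\circ$ gives
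$t>0$. Together with compactness of $\Delta$, it also gives some $w$ with
$w\cdot y\le g^\circ(t,w)$. Take any such $w$ and any $\delta>0$. If $k>1+\delta w_j/(w\cdot y)$ and
$k^dt<1$, then Lemma~\ref{lem:scale} gives
\[
w\cdot(y+\delta e_j)<k\,w\cdot y\le g^\circ(k^dt,w).
\]
Hence, for small $\delta$,
\begin{equation}\label{eq:harnack}
T^\circ(y+\delta e_j)\ \le\ T^\circ(y)\Big(1+\frac{\delta w_j}{w\cdot y}\Big)^d.
\end{equation}
If $y_j\ge\eps$, then $w_j/(w\cdot y)\le1/\eps$. In that case \eqref{eq:harnack} holds for all
$\delta\le\delta_0$, where $\delta_0>0$ depends only on $\eps$ and $d$.

The columns with $T^\circ(z,1)<2C$ lie entirely in $\cA^\circ(2C)$, so their total area is at most
$2C$. Let $B$ be the set of the remaining $z\in D^\circ\setminus D$ that have positive coordinates.
For $z\in B$, we have $T^\circ(z,\eps)<C$ and $T^\circ(z,1)\ge2C$. Put
$b(z)=\sup\{s\le1:T^\circ(z,s)<2C\}$. By \eqref{eq:harnack}, the nondecreasing function
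$\log T^\circ(z,\cdot)$ is Lipschitz on $[\eps,b(z)]$ and continuous at $b(z)$. Thus
$T^\circ(z,b(z))=2C$, and
\[
\log2\ \le\ \int_\eps^{b(z)}\partial_j\log T^\circ(z,s)\,ds.
\]
We integrate this over $B$. The region $Z=\{(z,s):z\in B,\ \eps\le s<b(z)\}$ lies in
$\cA^\circ(2C)$. On $Z$, Lebesgue measure is therefore the $y$-marginal of the stable matching
$M^\circ$ with capacity $2C$. For $M^\circ$-almost every $(y,t,w)$ with $y\in Z$,
Lemma~\ref{lem:structure}(iii) and \eqref{eq:harnack} give
\[
\partial_j\log T^\circ(y)\ \le\ \frac{d\,w_j}{w\cdot y}\ \le\ \frac d\eps\,u_{j,D}(w).
\]
The last step uses $y_j\ge\eps$ and $y_{-j}\notin D$. Hence
$|B|\log2\le(2dC/\eps)\,\E u_{j,D}$, and $2/\log2<3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $X=\sum_jX_j$. The choice $D=\emptyset$ shows that $X\le d$. If $D$ is the whole cube, the
expression defining $X_j$ equals $\eps/C\ge\eps$. Otherwise $h_D(w_{-j})\le1-w_j$, so
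$u_{j,D}\ge\eps w_j$. Hence $X_j\ge\eps\,\E w_j$, and $X\ge\eps$.

\smallskip\noindent{\bf Lower bound.}
If $\beta<1/2$, then Lemma~\ref{lem:basic}(iii) gives $1-\cR\ge1/(4d)\ge X/(4d^2)$. So assume
$\beta\ge1/2$, in which case $\rho\le1+2^d$.

Take $D=\{z:(z,\eps)\in\cA\}$. Since $\cA$ is down-closed, $\eps|D|\le S_j$. For the same reason, an
admitted $y$ with $y_{-j}\notin D$ has $y_j<\eps$, and $f=1$ there. So these points have
$\lambda$-measure at most $S_j$. For every $z\notin D$ we have $(z,\eps)\in P(C)$, and therefore
\[
g(C,w)\le\eps w_j+h_D(w_{-j}).
\]
Lemma~\ref{lem:fast} thus applies to $u=u_{j,D}$ and gives $C\,\E u_{j,D}\le(\rho+2)S_j$. Hence
$X_j\le(\rho+3)S_j/C$. By Lemma~\ref{lem:basic}(ii) and (iii),
\begin{equation}\label{eq:SC}
S/C\ \le\ (1-\cR)+d\eps\ \le\ (1+2d^2)(1-\cR).
\end{equation}
Summing over $j$ gives $X\le d(2^d+4)(1+2d^2)(1-\cR)$.

\smallskip\noindent{\bf Upper bound.}
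We claim that
\begin{equation}\label{eq:upper}
S_j\le d\,2^{d+1}C\,(X_j+\eps).
\end{equation}
For $C>1/3$, this follows from $S_j\le\eps$. Let $C\le1/3$, fix $D$, and put $D_1=D\cup D^\circ$.
Since $\cA\subseteq\cA^\circ(C)$, it suffices to bound the volume of the set of
$y\in\cA^\circ(C)$ with $y_j<\eps$. We split this set in two.

The points with $y_{-j}/2\in D_1$ have volume at most $2^{d-1}\eps|D_1|$.

Now suppose $y_{-j}/2\notin D_1$, and let $(t,w)$ be the seat of $y$ in the one-group market. The
point $b=(y_{-j}/2,\eps)$ lies in $P^\circ(C)$, so $w\cdot y\le g^\circ(C,w)\le w\cdot b$. This gives
\[
h_D(w_{-j})\ \le\ w_{-j}\cdot y_{-j}/2\ \le\ \eps w_j.
\]
Except when $y$ lies in a coordinate hyperplane, it follows that $w_j>0$ and $u_{j,D}(w)\ge1/2$. By
Markov's inequality, the seats with this property have mass at most $2C\,\E u_{j,D}$.

Adding the two parts and using Lemma~\ref{lem:slow}, we get
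\[
S_j\le2^{d-1}\big(\eps|D|+2C\eps+3dC\,\E u_{j,D}\big)+2C\,\E u_{j,D}.
\]
Taking the infimum over $D$ proves \eqref{eq:upper}. Since $X\ge\eps$, Lemma~\ref{lem:basic}(ii)
now gives $1-\cR\le d(d+1)2^{d+2}X$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $y^*$ have $j$th coordinate $\eps$ and all other coordinates $1$. Suppose $y^*\notin\cA$. Then
$g(C,w)\le w\cdot y^*=1-\beta w_j$. Apply Lemma~\ref{lem:fast} with $D=[0,1]^{d-1}$ and
$u=\eps w_j/(1-\beta w_j)\le1$. It gives $C\,\E[w_j/(1-\beta w_j)]\le\rho$, which contradicts
\eqref{eq:collapse}. So $y^*\in\cA$, and $\cA$ contains every $y\in\Omega$ with $y_j\le\eps$. If
this holds for all $j$, then $S=1-\beta^d$, and $\cR=\Rind$ by Lemma~\ref{lem:basic}(i).

For convex bodies with nonempty interior, convergence in measure of the symmetric difference is
equivalent to Hausdorff convergence \cite{SW}. By Proposition~\ref{prop:limit}, the bodies
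$\Omega\setminus\cA_m$ thus converge almost surely to $\Omega\setminus\cA$ in the Hausdorff metric.
Each of the $d$ points $y^*$ is at positive distance from this limit, so it lies in $\cA_m$ for all
large $m$. Then $\cR_m=\Rind$ as above.\qed

\section{Proofs of results for particular weight distributions}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The choice $D=[0,1]$ contributes $\eps/C$. For any other $D$, put $\ell=\inf([0,1]\setminus D)$.
Then $h_D(p)=\ell p$ and $|D|\ge\ell$, with equality for $D=[0,\ell)$. Substitute $x=\eps\ell/C$,
and let $F(x)$ be the right side of the fixed-point equation. Values $\ell>1$ would cost more than
$\eps/C$, so
\[
X_j=\min\Big\{\eps/C,\ \inf_{x\ge0}\big(x+F(x)\big)\Big\}.
\]
The function $F$ is continuous and nonincreasing with values in $[0,1]$. So it has a unique fixed
point $x_j$, and the infimum lies in $[x_j,2x_j]$. Now apply Theorem~\ref{thm:main}.

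For uniform $\gamma$, put $\kappa=C/\eps^2$ and $k=\kappa x$. Then
\[
F(x)=\int_0^1\frac{\gamma\,d\gamma}{\gamma+k(1-\gamma)}
=\frac{k\log k-k+1}{(k-1)^2}\asymp\frac{\log(e+k)}{1+k}.
\]
If $\kappa\le1$, then $k\le1$ and $x_j\asymp1$. If $\kappa>1$, the fixed point satisfies
$k(1+k)\asymp\kappa\log(e+k)$. This gives $x_j\asymp\sqrt{\log(e+\kappa)/\kappa}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For (i), take $D=\{z:\min_iz_i<\ell\}$. Then $|D|\le(d-1)\ell$ and $h_D(w_{-j})\ge\ell(1-w_j)$, so
\[
X_j\le\inf_{\ell>0}\Big(\frac{\eps(d-1)\ell}{C}+\frac{\eps J_j}{\ell}\Big)
=2\eps\sqrt{(d-1)J_j/C}.
\]
Theorem~\ref{thm:main} gives the claim.

For (ii), suppose $J_j=\infty$. By monotone convergence, \eqref{eq:collapse} holds for all $\beta$
close enough to $1$. Then $S\ge S_j=\eps$, and \eqref{eq:SC} together with
Lemma~\ref{lem:basic}(ii) gives $1-\cR\asymp\eps/C$. The last assertion follows from
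Theorem~\ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dir}]
The lower bound in \eqref{eq:best} is Lemma~\ref{lem:basic}(iii). For the upper bound, put $n=d-1$
and choose $\theta>0$ with $(1+\theta)/(n+\theta)\le a$. Define
\[
V=\Big\{z\in\mathbb R^n_{\ge0}:\ \big(\max_iz_i\big)^\theta\prod_iz_i<1\Big\}.
\]
We first check that $|V|<\infty$. This is clear for $n=1$. For $n\ge2$, fix $s<1$ with
$(n+\theta)s>n$. Consider the slice of $V$ on which a given coordinate is the largest and equals
$r>1$. With $\xi_1,\dots,\xi_{n-1}$ independent and uniform on $[0,1]$, its volume is
\[
r^{n-1}\Pr\Big[\prod_i\xi_i<r^{-n-\theta}\Big]\ \le\ (1-s)^{1-n}\,r^{\,n-1-(n+\theta)s},
\]
by Markov's inequality for $\prod_i\xi_i^{-s}$. This bound is integrable over $r>1$.

Now take $\ell=C^{1/d}$ and $D=\ell V\cap[0,1]^n$. Let $p=w_{-j}$, let $z\in[0,1]^n\setminus D$, and
let $z_k$ be the largest coordinate of $z$. Then
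\[
(p\cdot z)^{n+\theta}\ \ge\ (p_kz_k)^\theta\prod_ip_iz_i
\ \ge\ \ell^{\,n+\theta}\prod_ip_i^{1+\theta}.
\]
Thus $h_D(p)\ge\ell\prod_ip_i^{a}$, and
\[
X_j\ \le\ \frac{\eps\ell^n|V|}{C}+\frac{\eps}{\ell}\,\E\prod_{i\ne j}w_i^{-a}
\ =\ O(\eps C^{-1/d}).
\]
Theorem~\ref{thm:main} and the trivial bound $1-\cR\le1$ give \eqref{eq:best}.

For Dirichlet weights, the moment is finite for every $a<\alpha$. This covers the case
$\alpha(d-1)>1$. The variable $1-w_j$ has the Beta$(\alpha(d-1),\alpha)$ law, so every $J_j$ is
infinite when $\alpha(d-1)\le1$. In that case Corollary~\ref{cor:gap}(ii) applies.
\end{proof}

\section{Conclusion, extensions, limitations, and future work}

We determined the order of the representation loss in a market of many institutions, for every
distribution of weights. Whether a small bias is amplified maximally depends only on the prevalence
of institutions that rely almost entirely on one attribute, as measured by $J$.

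The weights need not be random. Appendix~\ref{app} uses only that the finite seat measures converge
to $dt\otimes\mu$, so the results also cover unequal vanishing capacities and deterministic orders
with this property.

Several limitations remain. The constants in Theorem~\ref{thm:main} are exponential in $d$, and we
have not optimized them. We let $m\to\infty$ with $\beta$ and $C$ fixed, and we give no rate. The
attributes are uniform, as in \cite{KV}. Most importantly, weights are independent of prestige, and
both column estimates use this assumption. It would be interesting to determine how far the loss
can be changed by reordering a fixed collection of institutions.

\appendix
\section{From finite to infinite: Proof of Proposition~\ref{prop:limit}}\label{app}

Take any population in the sense of Section~\ref{sec:mono}. Give the $k$th of the $m$ institutions
the rank $kC/m$, and let
\[
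\pi_m=\frac Cm\sum_{k=1}^m\delta_{(kC/m,\;w^k)}.
\]
By the strong law of large numbers, $\pi_m\to dt\otimes\mu$ weakly, almost surely. Fix an outcome
for which this holds.

The stable matching of the finite market defines a measure $M_m$ with seat marginal $\pi_m$, and an
unmatched measure $U_m$. These satisfy \eqref{eq:stable}. That condition says precisely that
$M_m\otimes M_m$ gives zero mass to the open set $\{t<t',\ w\cdot y>w\cdot y'\}$, and that
$M_m\otimes U_m$ gives zero mass to the open set $\{w\cdot y>w\cdot y'\}$.

By compactness, every subsequence has a further subsequence along which $M_m\to M$ and $U_m\to U$
weakly. The limit has seat marginal $dt\otimes\mu$ and satisfies $M_y+U=\lambda$. The product
measures also converge, so by the portmanteau theorem their limits give zero mass to the same open
sets. Hence $M$ is stable, which proves existence.

By Lemmas~\ref{lem:structure} and~\ref{lem:comp}, every stable matching has $y$-marginal
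$\lambda|_{\cA}$, with the same set $\cA=\Omega\setminus P(C)$. Therefore
$\lambda|_{\cA_m}\to\lambda|_{\cA}$ weakly along the whole sequence. The boundary of $\cA$ is null,
so $\lambda(\cA_m\cap\cA)\to\lambda(\cA)$. Since $\lambda(\cA_m)=\lambda(\cA)=C$ and $f\ge1$ on
$\Omega$, we conclude that $|\cA_m\triangle\cA|\to0$.\qed

\end{document}
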